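# An exact likelihood ratio approach to correlated binary data: the sharp information bound under replication and optional stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

A real likelihood ratio favours a false value by a factor $k$ with probability at most $1/k$. This holds at every sample size, under optional stopping, and after independent studies are multiplied together. We call a function of the parameter of interest an *exact likelihood* if it keeps this whole guarantee for all values of the nuisance parameters, and we determine how informative such a function can be. We assume iid records from a finite set, a scalar parameter of interest, and positive cell probabilities that are analytic in that parameter. If a study may stop after every $d$ records, the information in an exact likelihood is at most a quantity $I_d$, determined by the polynomials of degree at most $d$ that vanish on the level sets of the parameter. Under an identifiability condition, and provided that some nondegenerate exact likelihood exists for $d$ records, a single exact likelihood attains $I_d$ at every parameter value. We apply this to marginal regression on a SNP in families of bounded size with unrestricted dependence. With the logit link, and either a fixed sample size or growing batches, there is an exact likelihood with the asymptotic efficiency of optimal generalized estimating equations. If the study may stop after any single family, or if the link is probit, every exact likelihood is flat.

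## 1 Introduction

Genetic association studies of binary traits often involve relatives, whose outcomes are dependent in ways that are hard to specify. Generalized estimating equations (GEE; Liang and Zeger, 1986) need only the marginal regression model, but they give no likelihood curve on which two odds ratios can be compared. Baskurt and Strug (2016) obtained such a curve by raising a profile composite likelihood to an estimated power, and proved that it resembles a real likelihood in large samples. They identified small samples as a limitation, and recommended replication as the way to control misleading evidence across many SNPs.

This raises a question about every method of eliminating nuisance parameters. Can a curve in the parameter of interest alone have the finite sample guarantees of a real likelihood, including those for replication, and how much information must be given up to obtain them? We answer this question for regular models on a finite sample space. The answer depends on the algebraic form of the model, so that the logit and probit links behave in opposite ways.

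### 1.1 Likelihood Paradigm

In the likelihood paradigm (Royall, 1997), the ratio $L(t)/L(\psi)$ measures the evidence for a value $t$ against a value $\psi$. If $\psi$ is true and $L$ is a real likelihood, misleading evidence obeys the *universal bound*
$$P\{L(t)/L(\psi)\ge k\}\le 1/k. \tag{1}$$
The bound survives optional stopping (Robbins, 1970) and the multiplication of likelihoods from independent studies.

Two large sample performance properties accompany (1). First, $L(\psi)/L(t)\to\infty$ for each false $t$. Second, for $t=\psi+h/\sqrt n$, the probability in (1) tends to the bump function $\Phi(-c/2-\log(k)/c)$, where $c=|h|\sqrt J$ and $J$ is the information per observation. Royall (2000) established these properties for profile likelihoods, Royall and Tsou (2003) for robust adjusted likelihoods, and Baskurt and Strug (2016) for composite likelihoods. These results do not give (1). Marginal and conditional likelihoods do satisfy (1), but they require special structure.

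Finite sample guarantees with nuisance parameters are available from e-values (Wasserman et al., 2020; Grünwald et al., 2024), including e-values built from composite likelihoods (Nguyen, 2020). Chugg et al. (2026) compare e-values with likelihoods as measures of evidence. These constructions supply a separate statistic for each null hypothesis. The likelihood paradigm asks for one curve, all of whose ratios are valid in both directions. For a fixed sample, our requirement has the form of the central condition of van Erven et al. (2015), imposed throughout the model.

Two other lines of work are close to ours. Our bound is built from Godambe's (1976, 1984) information for unbiased estimating functions; see also Amari and Kumon (1988) and Waterman and Lindsay (1996). Algebraic restrictions on exact inference appear in Linnik (1968), in Casalaina-Martin et al. (2017) for elicitation, and in McCormack (2025) for unbiased tests. Our contribution is to show that Godambe's information for one batch limits every exact likelihood, however it combines the batches, and to attain this limit without knowing the nuisance parameter.

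## 2 Methods

### 2.1 Exact Likelihoods: Definitions and Notations

Let $Z_1,Z_2,\dots$ be iid records in a finite set $\mathcal Z$, with distribution $P_\theta$, where $\theta=(\psi,\lambda)\in\Psi\times\Lambda$. The parameter of interest $\psi$ ranges over an open interval $\Psi$, and $\Lambda$ is any set. We write $\|\cdot\|$ for the maximum norm and $p_\theta=\min_zP_\theta(z)$. We assume throughout:

**A1.** For each $\lambda$ and $z$, the probability $P_{\psi,\lambda}(z)$ is positive and real analytic in $\psi$.

A *schedule* is a sequence of batch sizes $d_1,d_2,\dots$, and the study may stop after any batch. Put $n_j=d_1+\dots+d_j$. An *evidence function* is a sequence $L_j(t)$ of positive functions of $t\in\Psi$ and the first $n_j$ records, with $L_0=1$. We write $\ell_j=\log L_j$. Neither smoothness nor a product form is assumed.

We call $L$ an **exact likelihood** if, for every $\theta$, every $t$ and every bounded stopping time $\tau$ of the batches,
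$$E_\theta\{L_\tau(t)/L_\tau(\psi)\}\le1. \tag{2}$$
A fixed sample is the case of a single batch. Condition (2) is precisely what is needed for (1) to survive replication.

**Lemma 1.** *$L$ is exact if and only if, for every $R$ and every bounded stopping rule, the product of its values in $R$ independent repetitions of the study satisfies (1). If these products satisfy the weaker bound $Ck^{-\gamma}$ for all $k\ge1$, with fixed $C,\gamma>0$, then $L^\gamma$ is exact.*

We say that $L$ has **information $J$ at $\theta$** if, for each $h$,
$$\ell_j(\psi+h/\sqrt{n_j})-\ell_j(\psi)\ \to^d\ N(-h^2J/2,\ h^2J)\quad\text{under }P_\theta. \tag{3}$$
For $J>0$ this is the limit that gives the bump function. We use the same definition for a sequence of fixed sample likelihoods.

Let $\mathcal P_t=\{P_{t,\lambda}:\lambda\in\Lambda\}$ be the level set of the value $t$. A function $u$ of $d$ records is *unbiased at $t$* if it has mean zero under every member of $\mathcal P_t$. Equivalently, the polynomial $P\mapsto E_Pu$ vanishes on $\mathcal P_t$. Let $U_d(t)$ be the space of these functions. Its dimension can jump at isolated values of $t$, and there we define $U_d(t)$ as the limit from neighbouring values. Appendix A.2 shows that this limit exists.

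With $\zeta_d=\sum_{i\le d}\partial_\psi\log P_\theta(Z_i)$, define
$$I_d(\theta)=\frac1d\,\max_{u\in U_d(\psi)}\frac{\{E_\theta(u\zeta_d)\}^2}{E_\theta(u^2)}, \tag{4}$$
where $0/0=0$.

The *Zariski tangent space* $T_\theta$ consists of the vectors $w\in\mathbb R^{\mathcal Z}$ such that $\sum_zw(z)=0$ and $\nabla F(P_\theta)\cdot w=0$ for every polynomial $F$ that vanishes on $\mathcal P_\psi$.

**Lemma 2.** *Under A1 the following hold.*

*(a) $I_d$ is continuous in $\psi$. The limit $I_\infty=\lim_dI_d$ exists, and $I_d\le I_\infty$. For each $\lambda$, $I_\infty$ is continuous in $\psi$ except at isolated points.*

*(b) For all but countably many $\psi$,*
$$I_\infty(\theta)=\min_{w\in T_\theta}\sum_z\frac{\{\partial_\psi P_\theta(z)-w(z)\}^2}{P_\theta(z)}. \tag{5}$$

*(c) $I_d$ is identically zero if and only if, apart from isolated $t$, every polynomial of degree at most $d$ that vanishes on $\mathcal P_t$ vanishes on the whole model.*

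The usual efficient information is (5) with the ordinary tangent space of $\mathcal P_\psi$ in place of $T_\theta$. When the level set satisfies few polynomial equations, $T_\theta$ can be much larger than the ordinary tangent space.

### 2.2 Exact likelihood inference in the likelihood paradigm

Theorem 1 bounds the information in every exact likelihood.

**Theorem 1.** *Assume A1 and let $L$ be exact.*

*(a) Each $\ell_j$ is locally Lipschitz in $t$. For almost every $\psi$, and for all $\lambda$ and $j$,*
$$E_\theta\{\ell_j'(\psi)^2\}\le\sum_{i\le j}d_iI_{d_i}(\theta). \tag{6}$$
*In particular, if the right side is identically zero, then $L_j$ is constant in $t$ for every data set.*

*(b) Suppose that $d_j\to d\le\infty$ and that $L$ has information $J$ at $\theta$. If $d=\infty$, suppose also that $I_\infty$ is continuous in $\psi$ at $\theta$. Then $J\le I_d(\theta)$. The statement for $d=\infty$ also holds for any sequence of exact fixed sample likelihoods.*

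*Proof.* See Appendix A.3.

To attain the bound we use two further conditions. The first is identifiability. The second asks for some nondegenerate exact likelihood, however inefficient.

**A2.** For each $\theta_0$ there is a constant $C$ such that $|\psi-\psi_0|\le C\|P_\theta-P_{\theta_0}\|$ whenever $P_\theta$ is sufficiently close to $P_{\theta_0}$.

**A3.** For some $d_0$ there is an exact log likelihood $S(t)$ for a fixed sample of $d_0$ records, three times continuously differentiable in $t$, with the following property. For each compact $K\subset\Psi$ there is $c_K>0$ such that
$$\sigma(\theta,t):=1-E_\theta e^{\{S(t)-S(\psi)\}/2}\ \ge\ c_K\,p_\theta^{d_0}\min\{(t-\psi)^2,1\}$$
whenever the segment from $\psi$ to $t$ meets $K$.

**Theorem 2.** *Assume A1–A3, and let the schedule satisfy $d_j\to d$ with $d_0\le d\le\infty$. There is an exact likelihood $L$ with the following properties at every $\theta$.*

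*(a) For each $t\ne\psi$, $n_j^{-1}\log\{L_j(\psi)/L_j(t)\}$ converges almost surely to a positive constant.*

*(b) $L$ has information $I_d(\theta)>0$. Hence, for $h\neq0$ and $c=|h|I_d(\theta)^{1/2}$,*
$$P_\theta\left\{\frac{L_j(\psi+h/\sqrt{n_j})}{L_j(\psi)}\ge k\right\}\to\Phi\left(-\frac c2-\frac{\log k}c\right).$$

*There is also a sequence of exact fixed sample likelihoods with property (a) and information $I_\infty(\theta)$ at every $\theta$.*

*Proof.* See Appendix A.4.

The construction starts from the likelihood in A3. In a shrinking window around the current estimate, it replaces the score by an estimate of the optimal estimating function. A poor estimate can make one step invalid, so the ratios need not be supermartingales. We show that the expected excess from all such steps is at most the slack $\sigma$ gained at the first step.

Positive information gives A2 and A3 locally. Together with identifiability, it also gives them on compact parameter sets.

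**Lemma 3.** *Assume A1, with $\Lambda$ a metric space and $P_\theta$ jointly continuous.*

*(a) If $I_d(\theta_0)>0$ for a finite $d$, then A2 and A3 hold with $d_0=d$ on a product neighbourhood of $\theta_0$.*

*(b) If $\psi$ is identifiable and $I_\infty>0$ on a compact set $[t_0,t_1]\times\Lambda_0$, then A2 and A3 hold on $(t_0,t_1)\times\Lambda_0$ for some $d_0$.*

**Corollary 1.** *Let $\Lambda$ be a connected open subset of a Euclidean space, and let $P_\theta$ be positive and jointly analytic. Let $d_j\to d$. If $d=\infty$, assume that $I_\infty$ is continuous in $\psi$ at $\theta_0$. Among likelihoods that are exact on some neighbourhood of $\theta_0$, the largest possible information at $\theta_0$ is $I_d(\theta_0)$.*

*Proof.* By analytic continuation in $\lambda$, restricting to a product neighbourhood leaves the spaces $U_d(t)$ unchanged. Theorem 1 gives the upper bound. If $I_d(\theta_0)=0$, a constant attains it. Otherwise use Lemma 3(a) and Theorem 2. When $d=\infty$, take any $d_0$ with $I_{d_0}(\theta_0)>0$. ∎

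### 2.3 Modelling correlated binary data using exact likelihoods

Let a record $Z=(X,Y)$ describe one family. The type $X$ takes finitely many values $x$, each specifying a pedigree and genotypes $x_j\in\{0,1,2\}$. We assume that at least two genotype values occur among the types. The vector $Y$ contains the binary traits, and
$$P(Y_j=1\mid X=x)=p_{xj}=F(\beta_0+\beta_1x_j),\qquad(\beta_0,\beta_1)\in\mathbb R^2. \tag{7}$$
The parameter of interest is $\psi=\beta_1$. The intercept, the type probabilities $\pi(x)$ and the entire dependence structure of each type are unknown. They are restricted only by positivity of the cell probabilities.

Let $\Sigma_x=\operatorname{Cov}(Y\mid X=x)$, and let $D_x$ have rows $\partial p_{xj}/\partial(\beta_0,\beta_1)$.

**Theorem 3.** *Consider model (7).*

*(a) For the logit link, A1–A3 hold on the whole parameter space with $d_0=2$, and*
$$I_\infty=1\Big/\Big[\Big\{\sum_x\pi(x)D_x^T\Sigma_x^{-1}D_x\Big\}^{-1}\Big]_{22}. \tag{8}$$
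*For $2\le d<\infty$ we have $I_d>0$, and $I_d<I_\infty$ when $\beta_1\ne0$. However, $I_1=0$. Thus, if the study may stop after any family, every exact likelihood is constant in $\beta_1$.*

*(b) For the probit and complementary log-log links, $I_d=0$ for all $d$. Every exact likelihood is constant in $\beta_1$, whatever the sample size and schedule.*

*Proof.* See Appendix B.

Expression (8) is the information of GEE with the true covariance matrices. It is at least the information of the adjusted profile composite likelihood that Baskurt and Strug (2016) construct under working independence. For the logit link, exactness therefore costs no asymptotic information when the sample size is fixed in advance or the batches grow. Since (2) is a polynomial inequality in the cell probabilities, it extends by continuity to dependence structures with empty cells.

Part (b) covers the marginal liability threshold model, and it holds even when all individuals are unrelated. By Lemma 1, both negative conclusions persist if $1/k$ is relaxed to $Ck^{-\gamma}$.

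## 3 Examples

### 3.1 An exact composite likelihood in closed form

Assume the logit link. For two members of different families, with genotypes $x,x'$ and traits $y,y'$, the conditional log likelihood given $y+y'$ is
$$c(\beta_1)=1\{y+y'=1\}\big[\beta_1y(x-x')-\log\{1+e^{\beta_1(x-x')}\}\big].$$
Pairwise terms of this kind were used by Liang (1987). For a fixed sample of $n\ge2$ families of sizes $m_i$, put
$$\ell(\beta_1)=\frac{\lfloor n/2\rfloor}{\binom n2}\sum_{i<i'}\frac1{m_im_{i'}}\sum_{j,j'}c_{ij,i'j'}(\beta_1). \tag{9}$$
To see that (9) is exact, match the families at random and select one member of each at random. Given the types, each such choice yields a real conditional log likelihood, and (9) is their average. Jensen's inequality then gives (2), as in the averaging argument of Hoeffding (1963). This likelihood is simple, but in general it is not efficient.

### 3.2 The cost of frequent inspection

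For unrelated individuals and the logit link, the genotype counts and the number of cases are complete and sufficient on each level set. Hence $dI_d$ is the expected conditional variance of $\sum_{i\le d}X_iY_i$ given these statistics, as in Godambe (1976). At $\beta_1=0$, with prevalence $p$, the variance formula for sampling without replacement gives
$$I_d=(1-1/d)\,p(1-p)\operatorname{Var}(X)=(1-1/d)\,I_\infty .$$
Each opportunity to stop costs the information in one individual. Theorem 1 shows that no exact likelihood can recover this loss by comparing individuals from different batches.

### 3.3 Multiple hypothesis testing

Suppose that each of $M$ SNPs has an exact likelihood and a prespecified alternative. Apply (2) at the first crossing of $k$, truncated at an arbitrary horizon, and sum over the null SNPs. The probability that any null SNP ever shows evidence of strength $k$ is at most $M/k$. This needs no normal approximation in the tail, and it remains true when independent replication samples are multiplied in.

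## 4 Summary

For regular models on a finite sample space, we have found how much information a likelihood for a scalar parameter can carry while keeping the universal bound under replication and optional stopping. With inspection after every $d$ records the bound is $I_d$, and it is attained under the conditions of Theorem 2. In the marginal model for family data, the odds ratio has an exact and efficient likelihood, while the probit coefficient has only flat ones.

There are limitations. Theorem 2 is an existence result. Its likelihood is exact at every inspection, but our constants start the adaptive step only at very large sample sizes, and a practical version needs further work. The negative results concern bounds that survive arbitrarily many replications. They do not exclude a tail bound for a single study, and they do not say that the violations of a particular method are large. Vector parameters of interest and continuous records are not treated.

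## References

Amari, S. and Kumon, M. (1988). Estimation in the presence of infinitely many nuisance parameters: geometry of estimating functions. *Ann. Statist.* 16, 1044–1068.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Baskurt, Z. and Strug, L. (2016). A composite likelihood ratio approach to the analysis of correlated binary data in genetic association studies. arXiv:1611.05302.

Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. arXiv:1706.01394.

Chugg, B., Ramdas, A. and Grünwald, P. (2026). E-values as statistical evidence: a comparison to Bayes factors, likelihoods, and p-values. arXiv:2603.24421.

Fitzmaurice, G. M. and Laird, N. M. (1993). A likelihood-based method for analysing longitudinal binary responses. *Biometrika* 80, 141–151.

Godambe, V. P. (1976). Conditional likelihood and unconditional optimum estimating equations. *Biometrika* 63, 277–284.

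Godambe, V. P. (1984). On ancillarity and Fisher information in the presence of a nuisance parameter. *Biometrika* 71, 626–629.

Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *J. R. Statist. Soc. B* 86, 1091–1128.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Liang, K.-Y. (1987). Extended Mantel–Haenszel estimating procedure for multivariate logistic regression models. *Biometrics* 43, 289–299.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

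McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

Nguyen, H. D. (2020). Universal inference with composite likelihoods. arXiv:2009.00848.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1397–1409.

Royall, R. (1997). *Statistical Evidence: A Likelihood Paradigm*. Chapman and Hall.

Royall, R. (2000). On the probability of observing misleading statistical evidence. *J. Amer. Statist. Assoc.* 95, 760–768.

Royall, R. and Tsou, T.-S. (2003). Interpreting statistical evidence by using imperfect models: robust adjusted likelihood functions. *J. R. Statist. Soc. B* 65, 391–404.

van Erven, T., Grünwald, P., Mehta, N., Reid, M. and Williamson, R. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16, 1793–1861.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci.* 117, 16880–16890.

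Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Statist. Soc. B* 86, 1–27.

# Supplemental Material

## A Proofs of Theorem 1 and Theorem 2

### A.1 Proof of Lemma 1

Under (2), a product of independent ratios has mean at most one, and Markov's inequality gives (1).

Conversely, $V=L_\tau(t)/L_\tau(\psi)$ takes finitely many values, so $V\le B$ for some $B\ge1$. If products of independent copies satisfy the bound $Ck^{-\gamma}$, then
$$(E_\theta V^\gamma)^R\le1+\int_1^{B^{\gamma R}}\frac Cx\,dx=1+C\gamma R\log B .$$
Letting $R\to\infty$ gives $E_\theta V^\gamma\le1$. ∎

### A.2 Proof of Lemma 2

*The spaces $U_d(t)$.* Regard functions of $d$ records as vectors in $\mathbb R^{\mathcal Z^d}$. Let $V_d(t)$ be the span of the vectors $P_{t,\lambda}^{\otimes d}$, $\lambda\in\Lambda$. The functions unbiased at $t$ form $V_d(t)^\perp$.

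Choose values of $\lambda$ that give a basis at a point where $\dim V_d(t)$ is largest, and let $A(t)$ have the corresponding columns. The analytic function $\det(A^TA)$ has only isolated zeros. Elsewhere
$$\Pi(t)=\mathrm{Id}-A(A^TA)^{-1}A^T$$
is the orthogonal projection onto $V_d(t)^\perp$. Its entries are bounded ratios of analytic functions, so they extend analytically to $\Psi$. We take $U_d(t)$ to be the range of $\Pi(t)$.

By continuity, $\Pi(t)P_{t,\lambda}^{\otimes d}=0$ for every $t$. Also, any continuous family $u(t)$ that is unbiased at each $t$ lies in $U_d(t)$ for every $t$. In particular, these spaces are preserved by permuting records and by adding unused records.

*The optimal function.* For a positive distribution $Q$, put $D=\operatorname{diag}(Q^{\otimes d})$ and
$$v(t,Q)=-(\Pi D\Pi+\mathrm{Id}-\Pi)^{-1}\,\Pi\,\Pi'\,Q^{\otimes d}, \tag{10}$$
where $\Pi$ and its derivative $\Pi'$ are evaluated at $t$. Then $v(t,Q)\in U_d(t)$, and $v$ is smooth in $(t,Q)$.

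Differentiating $\Pi P_\theta^{\otimes d}=0$ gives $\Pi'P_\theta^{\otimes d}=-\Pi D\zeta_d$ when $Q=P_\theta$. Thus $v=v(\psi,P_\theta)$ satisfies $\Pi D(v-\zeta_d)=0$. It is therefore the projection of $\zeta_d$ on $U_d(\psi)$ in $L^2(P_\theta^{\otimes d})$, and
$$E_\theta v^2=E_\theta(v\zeta_d)=dI_d(\theta). \tag{11}$$

(a) Continuity of $I_d$ follows from (11). For $u\in U_d(\psi)$, let $g_u(z)=\sum_iE_\theta(u\mid Z_i=z)$. This is the gradient of the polynomial $P\mapsto E_Pu$ at $P_\theta$, and it has mean zero. Projection on additive functions and the Cauchy–Schwarz inequality give
$$E_\theta(u\zeta_d)=E_\theta(g_u\zeta_1),\qquad E_\theta u^2\ge d^{-1}E_\theta g_u^2. \tag{12}$$
Equality in the second relation requires $u=d^{-1}\sum_ig_u(Z_i)$.

The spaces $\mathcal N_d(\theta)=\{g_u:u\in U_d(\psi)\}$ increase with $d$. Let $\mathcal N(\theta)$ be their union, and let $I^*$ be the squared norm of the projection of $\zeta_1$ on $\mathcal N(\theta)$. By (12), $I_d\le I^*$.

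Conversely, average a given $u$ over all ordered $d$-tuples of distinct records among $n$. The resulting U-statistic $\bar u\in U_n(\psi)$ has $g_{\bar u}=g_u$, and $nE_\theta\bar u^2\to E_\theta g_u^2$ (Hoeffding, 1948). Hence $\liminf_n I_n\ge I^*$, and so $I_\infty=I^*$.

Now fix $\lambda$, and choose $d$ and $t$ to maximize $\dim\mathcal N_d(t,\lambda)$. This space is the range of an analytic matrix, so it has the maximal dimension except at isolated $t$. At all other points it equals $\mathcal N(t,\lambda)$ and varies continuously. Hence $I_\infty$ is continuous there.

(b) On the simplex, the polynomials of degree at most $d$ are precisely the functions $E_Pu$. Exclude the countably many $\psi$ at which $U_d(\psi)\ne V_d(\psi)^\perp$ for some $d$. Then $w\in T_\theta$ if and only if $w/P_\theta$ is orthogonal in $L^2(P_\theta)$ to the constants and to $\mathcal N(\theta)$. This gives (5).

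(c) If every $u\in U_d(t)$ has mean zero on the whole model, then $E_\theta(u\zeta_d)=\partial_\psi E_\theta u=0$. This gives $I_d=0$ apart from isolated $t$, and hence everywhere.

Conversely, if $I_d\equiv0$, then $\Pi'P_\theta^{\otimes d}=-\Pi D\zeta_d=0$ for all $\theta$. So $\Pi'=\Pi'\Pi$, and by symmetry $\Pi'=\Pi\Pi'$. Differentiating $\Pi^2=\Pi$ now gives $\Pi'=2\Pi'$. Thus $U_d(t)$ does not depend on $t$, and its members have mean zero on the whole model. ∎

### A.3 Proof of Theorem 1

(a) Fix $\lambda$ and $j$. Write $E_s$ for expectation under $(s,\lambda)$, and put $\Delta=\ell_j(t)-\ell_j(s)$. Exactness gives both $E_se^\Delta\le1$ and $E_te^{-\Delta}\le1$. Therefore
$$E_s\Delta^2\le E_s(e^\Delta+e^{-\Delta}-2)\le(E_s-E_t)(e^{-\Delta}-1). \tag{13}$$
For $s,t$ in a compact interval, every sample has probability at least some $p>0$, so $\|\Delta\|\le\log(1/p)$. Then (13) gives $p\|\Delta\|^2\le C|t-s|\,\|\Delta\|$. This proves the Lipschitz property.

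For almost every $\psi$, all the $\ell_j$ are differentiable at $\psi$ for all samples, and $U_d(\psi)=V_d(\psi)^\perp$ for all $d$. Fix such a $\psi$. Dividing (13) by $(t-s)^2$ and letting $t\to s=\psi$ gives
$$E_\theta\{\ell_j'(\psi)^2\}\le E_\theta\{\ell_j'(\psi)\zeta_{n_j}\}. \tag{14}$$

The left side of (2) is maximized at $t=\psi$. Hence $E_\theta\ell'_\tau(\psi)=0$ for all $\lambda$ and $\tau$. Compare the rule $\tau=i-1$ with the rule that continues to batch $i$ after one specified history and otherwise stops at $i-1$. This shows that, for every history, the increment $\xi_i=\ell_i'(\psi)-\ell_{i-1}'(\psi)$ lies in $U_{d_i}(\psi)$ as a function of batch $i$.

Let $\zeta^{(i)}$ be the score of batch $i$. Orthogonality of martingale increments, definition (4) applied conditionally, and the Cauchy–Schwarz inequality give
$$E_\theta(\ell_j'\zeta_{n_j})=\sum_{i\le j}E_\theta(\xi_i\zeta^{(i)})\le\sum_{i\le j}\big(d_iI_{d_i}E_\theta\xi_i^2\big)^{1/2}\le\Big\{E_\theta(\ell_j')^2\sum_{i\le j}d_iI_{d_i}\Big\}^{1/2}.$$
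Together with (14), this proves (6). If the right side of (6) is identically zero, then $\ell_j$ is locally Lipschitz with derivative zero almost everywhere, so it is constant.

(b) Write $n=n_j$. Fix $1<\nu<2$ and $h>0$, and put $\alpha=2/(2-\nu)$. For $\psi\le t\le\psi+h/\sqrt n$, let $R_t=P_\theta^{\otimes n}/P_{t,\lambda}^{\otimes n}$. Then
$$E_tR_t^\alpha=\{1+O((t-\psi)^2)\}^n\le e^{Ch^2}$$
for large $n$, where $C$ does not depend on $h$. By Hölder's inequality,
$$E_\theta|\ell_j'(t)|^\nu\le\{E_t\ell_j'(t)^2\}^{\nu/2}(E_tR_t^\alpha)^{1/\alpha}.$$
By (6) and Lemma 2(a), $E_t\ell_j'(t)^2\le n\{I_d(\theta)+o(1)\}$, uniformly over almost all such $t$. For $d=\infty$, and for fixed samples, this uses $I_{d_i}\le I_\infty$ and the assumed continuity.

Integrate over $t$ using Minkowski's inequality, and apply Fatou's lemma to (3). With $\chi$ a standard normal variable, we obtain
$$\big(E|h\sqrt J\,\chi-h^2J/2|^\nu\big)^{1/\nu}\le h\,I_d(\theta)^{1/2}e^{Ch^2}.$$
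Divide by $h$, let $h\to0$, and then let $\nu\to2$. This gives $J\le I_d(\theta)$. ∎

### A.4 Proof of Theorem 2

For a function $f$ on $\Psi$, write $\Delta f=f(t)-f(\psi)$, and put $\delta=|t-\psi|$. Each term below is chosen from earlier data, a familiar device in sequential inference (for example, Waudby-Smith and Ramdas, 2024).

**Step 1. Candidates for one block.** In a block of $r\ge d_0$ records, form $\lfloor r/d_0\rfloor$ disjoint groups of size $d_0$. Let $B(t)$ be the sum of $S(t)/2$ over these groups, and put $u_0=B'$. By A3,
$$E_\theta e^{2\Delta B}\le1,\qquad E_\theta e^{\Delta B}\le1-\sigma(\theta,t). \tag{15}$$
Exactness of $2B$ implies that $u_0(s)$ is unbiased at $s$. Hence $u_0(s)\in U_r(s)$ for all $s$.

A *candidate* is specified by an interval $W\subset\Psi$, a point $\hat t\in W$, a positive distribution $Q$ and a number $\eta\in[0,1/2]$. Using (10) for $r$ records, put
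$$u(s)=\Pi(s)v(\hat t,Q),\qquad H(t)=\int_{W\cap(-\infty,t]}\{(1-\eta)u(s)-u_0(s)\}\,ds,\qquad T=B+H .$$
Thus $T$ has derivative $(1-\eta)u$ inside $W$ and $u_0$ outside it.

Choose compact intervals $\Psi_1\subset\Psi_2\subset\cdots$ with union $\Psi$, each in the interior of the next. Call a candidate *$q$-regular* if $r\le q$, $W\subset\Psi_q$ and $\min_zQ(z)\ge1/q$. There are increasing constants $C_q\ge q$ such that the following hold for all $q$-regular candidates.

(i) The functions $u,u_0$ and their first two derivatives are bounded by $C_q$ on $\Psi_q$.

(ii) For $f,g\in\{u,u_0\}$, the moments $E_Pf'(s)$ and $E_P\{f(s)g(s')\}$ are jointly $C_q$-Lipschitz in $s,s',\hat t\in\Psi_q$, in $Q$, and in the distribution $P$.

(iii) For all $\theta$ and $t$, $\ E_\theta e^{\Delta T}\le1+C_q\,\sigma(\theta,t)\,p_\theta^{-d_0}$.

Properties (i) and (ii) follow from smoothness and compactness. For (iii), consider the segment from $\psi$ to $t$.

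- If it misses $\Psi_q$, then $\Delta H=0$ and (15) applies.
- If it meets $\Psi_q$ and leaves $\Psi_{q+1}$, then $\delta$ is bounded below. Also $E_\theta e^{\Delta T}$ is bounded above, by (15) and the boundedness of $H$.
- If it meets $\Psi_q$ and stays in $\Psi_{q+1}$, then $|\Delta T|\le C\delta$. Also $|E_\theta\Delta T|\le C\delta^2$, because $u$ and $u_0$ have mean zero at $\psi$ and have bounded derivatives.

In the last two cases $E_\theta e^{\Delta T}\le1+C'\min(\delta^2,1)$, with $C'$ depending only on $q$. Condition A3 with $K=\Psi_q$ then gives (iii).

**Step 2. The likelihood.** Let $q(N)$ be the largest $q$ with $C_q\le\log N$, or zero if there is none. Then $q(N)\to\infty$ and $q(N)\le\log N$ for $N\ge1$.

Discard any initial batches smaller than $d$, or smaller than $d_0$ if $d=\infty$, and renumber the rest. We set $L=1$ during the discarded batches. Conditioning on them shows that this does not affect (2).

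Cut batch $j$ into $\lfloor d_j/r_j\rfloor$ consecutive blocks of size $r_j$, where
$$r_j=d\quad(d<\infty),\qquad r_j=\max\big[d_0,\ \min\{q(n_{j-1}),\lfloor\sqrt{d_j}\rfloor\}\big]\quad(d=\infty).$$
Then $r_j\to d$, and the fraction of records lying in no block tends to zero.

Consider a block preceded by $N$ records, and let $\hat P$ be their empirical distribution. Choose $\hat\theta$ to minimize $\|P_\theta-\hat P\|$ to within $1/N$. Put
$$\rho_N=N^{-1/3},\qquad\varepsilon_N=N^{-1/8},\qquad\eta_N=N^{-1/16}.$$
Form the candidate with $\hat t=\hat\psi$, $Q=\hat P$, $W=[\hat\psi-\rho_N,\hat\psi+\rho_N]$ and $\eta=\eta_N$. *Accept* it if $N\ge N_0$, it is defined and $q(N)$-regular, and
$$E_\theta e^{T(t)-T(\psi)}\le1\quad\text{for all }t\text{ and all }\theta\text{ with }\|P_\theta-\hat P\|\le\varepsilon_N. \tag{16}$$
The expectation in (16) is over the new block, so acceptance depends only on earlier records.

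The block contributes $T$ if the candidate is accepted, and $B$ otherwise. In particular, the first block contributes $B$. Let $\ell_j$ be the sum of the contributions in the first $j$ batches.

We choose $N_0\ge2^{16}$ so that $N/\log N\ge4d_0$ for all $N\ge N_0$, and
$$(2|\mathcal Z|)^{1/4}\sum_{N\ge N_0}N^{d_0}\log N\,\exp\big(6N^{2/3}\log N-N^{3/4}/2\big)\le1. \tag{17}$$

**Step 3. Exactness.** Fix $\theta$ and $t$, and write $\sigma=\sigma(\theta,t)$. Let $M_i$ be the likelihood ratio of $t$ to $\psi$ after $i$ blocks. Let $M_i^B$ be the ratio obtained by using $B$ in every block. By (15), $E_\theta(M_i^B)^2\le1$.

By (i), an accepted candidate has $|\Delta H|\le4\rho_N\log N$. So, if block $i$ is preceded by $N$ records,
$$|\log M_{i-1}-\log M_{i-1}^B|\le6N^{2/3}\log N. \tag{18}$$

Let $\mathcal E_i$ be the event that candidate $i$ is accepted while $\|\hat P-P_\theta\|>\varepsilon_N$. Hoeffding's inequality bounds its probability by $2|\mathcal Z|e^{-2N^{3/4}}$. Acceptance also requires the least probable cell to have occurred at least $4d_0$ times, so the probability is at most $(Np_\theta)^{4d_0}$. Using the geometric mean of these two bounds,
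$$E_\theta(M_{i-1}^B1_{\mathcal E_i})\le P_\theta(\mathcal E_i)^{1/2}\le(2|\mathcal Z|)^{1/4}e^{-N^{3/4}/2}(Np_\theta)^{d_0}. \tag{19}$$

Outside $\mathcal E_i$, the conditional mean of $M_i/M_{i-1}$ is at most one, by (15) or (16). On $\mathcal E_i$, it is at most $1+\sigma p_\theta^{-d_0}\log N$, by (iii).

Let $\tau\ge1$ be a bounded stopping time; the case $\tau=0$ is trivial. Whether block $i$ is observed is decided before that block begins. Summing the increments of $M$, and using (17)–(19), we obtain
$$E_\theta\frac{L_\tau(t)}{L_\tau(\psi)}\le(1-\sigma)+\sum_{i\ge2}\sigma p_\theta^{-d_0}\log N\;E_\theta(M_{i-1}1_{\mathcal E_i})\le(1-\sigma)+\sigma=1 ,$$
where $N$ is again the number of records preceding block $i$. This proves (2).

**Step 4. Eventually every candidate is accepted.** Let $\theta_0$ be the true value. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\|\hat P-P_{\theta_0}\|\le N^{-2/5}$ for large $N$. By A2, $\hat\psi-\psi_0=O(N^{-2/5})$. Thus the candidate is eventually $q(N)$-regular, and $W$ contains $[\psi_0-\rho_N/2,\psi_0+\rho_N/2]$.

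It remains to check (16). Every $\theta$ appearing there has $P_\theta-P_{\theta_0}=O(\varepsilon_N)$ and, by A2, $\psi-\psi_0=O(\varepsilon_N)$. The estimates below are uniform in these $\theta$ and in $t$.

Suppose first that $\delta>\varepsilon_N$. Then A3 gives $\sigma(\theta,t)\ge cN^{-1/4}$ for some $c>0$. Hence, for large $N$,
$$E_\theta e^{\Delta T}\le(1-cN^{-1/4})\exp(4N^{-1/3}\log N)\le1 .$$

Suppose next that $\delta\le\varepsilon_N$. With all quantities evaluated at $\theta_0$, put
$$u_*=v(\psi_0,P_{\theta_0}),\qquad G=rI_r(\theta_0),\qquad a=-Eu_0'=E(u_0\zeta_r),\qquad b=Eu_0^2 .$$
By A3 and Jensen's inequality, $-ES''(\psi_0)>0$. So $a$ is bounded below by a positive constant, whatever $r$ is.

Applying (14) to $2B$ gives $b\le a/2$. Since $u_*$ is the projection of $\zeta_r$ on a space containing $u_0$, we have $E(u_*u_0)=a$. Then $a^2\le Gb$, and so $a\le G/2$. As $a$ is proportional to $\lfloor r/d_0\rfloor$, this also shows that $I_d(\theta_0)>0$.

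Write $f=T'$ and $\eta=\eta_N$. Let $A(s)=(1-\eta)G$ for $s\in W$, and $A(s)=a$ otherwise, so that $A(s)\ge a$. Unbiasedness, (11) and (ii) give, for $s$ between $\psi$ and $t$,
$$E_\theta f(s)=-(s-\psi)\{A(s)+O(\varepsilon_N\log N)\}.$$
Up to an error $O(\varepsilon_N\log N)$, the moment $E_\theta\{f(s)f(s')\}$ equals $(1-\eta)^2G$, $(1-\eta)a$ or $b$, according as two, one or none of $s,s'$ lie in $W$. In each case this value is at most $(1-\eta)\min\{A(s),A(s')\}$.

Put $\Gamma=\int_\psi^t(s-\psi)A(s)\,ds\ge0$. Integrating these estimates, once for the mean and twice for the second moment, gives
$$E_\theta\Delta T=-\Gamma\{1+O(\varepsilon_N\log N)\},\qquad E_\theta(\Delta T)^2\le2\Gamma\{1-\eta_N+O(\varepsilon_N\log N)\}.$$
Also $|\Delta T|\le\varepsilon_N\log N$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ now yields
$$E_\theta e^{\Delta T}\le1-\Gamma\{\eta_N-O(\varepsilon_N\log N)\}\le1$$
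for large $N$. This proves (16).

**Step 5. The performance properties.** Write $n=n_j$. By the bound used in (18), $\ell_j(\psi_0)-\ell_j(t)$ differs by $o(n)$ from a sum of iid copies of $\{S(\psi_0)-S(t)\}/2$. The number of terms is asymptotic to a positive multiple of $n$. Their mean is at least $-\log\{1-\sigma(\theta_0,t)\}>0$, by Jensen's inequality. The strong law of large numbers gives (a).

For (b), call a block *central* if its candidate is accepted and its window contains $[\psi_0-\rho_N/2,\psi_0+\rho_N/2]$. This is decided by earlier records. By Step 4, almost surely only finitely many blocks are not central, and by continuity they contribute $o(1)$ to the left side of (3).

For large $n$, the window of every central block among the first $n$ records contains $\psi_0+h/\sqrt n$. Taylor's formula and (i) give
$$\ell_j(\psi_0+h/\sqrt n)-\ell_j(\psi_0)=\frac h{\sqrt n}\sum(1-\eta_N)u(\psi_0)+\frac{h^2}{2n}\sum(1-\eta_N)u'(\psi_0)+o(1), \tag{20}$$
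uniformly for bounded $h$. The sums run over central blocks, each with its own $u$.

The terms of the first sum are martingale differences bounded by $\log n$. By (11) and (ii), their conditional variances are $rI_r(\theta_0)\{1+o(1)\}$. The total conditional variance divided by $n$ therefore tends to $I_d(\theta_0)$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), the first term of (20) converges to $N(0,h^2I_d(\theta_0))$.

The terms of the second sum are bounded by $\log n$ and have conditional means $-rI_r(\theta_0)\{1+o(1)\}$. So the second term of (20) tends in probability to $-h^2I_d(\theta_0)/2$. This proves (b).

For a fixed sample size $n$, take the schedule $d_j=j$ and use the last completed batch. Then $n_j/n\to1$, and the uniformity in (20) gives the final assertion. ∎

### A.5 Regularity conditions: proof of Lemma 3

For A3 it suffices to find a smooth function $S_1(t)$ of finitely many records such that
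$$E_\theta\Delta S_1\le-c\delta^2,\qquad|\Delta S_1|\le C\delta, \tag{21}$$
on a bounded interval of parameter values. Indeed, for all sufficiently small $\kappa>0$,
$$E_\theta e^{\kappa\Delta S_1}\le1-\kappa c\delta^2+\kappa^2C^2\delta^2\le1-\kappa c\delta^2/2,$$
and so $S=\kappa S_1$ satisfies A3.

For a family $u(s)=\Pi(s)v$, unbiasedness gives
$$E_\theta u(s)=-(s-\psi)\,G_u(s,\theta),\qquad G_u(s,\theta)=-\int_0^1E_\theta u'\{\psi+x(s-\psi)\}\,dx. \tag{22}$$

(a) Take $v=v(\psi_0,P_{\theta_0})$. By (11), $G_u(\psi_0,\theta_0)=dI_d(\theta_0)>0$. So $G_u$ is bounded below by a positive constant on a small product neighbourhood. A primitive $S_1$ of $u$ then satisfies (21). For any $\theta,\theta_1$ in the neighbourhood,
$$|\psi-\psi_1|\,|G_u(\psi_1,\theta)|=|E_\theta u(\psi_1)-E_{\theta_1}u(\psi_1)|\le C\|P_\theta-P_{\theta_1}\|, \tag{23}$$
which gives A2.

(b) By compactness and identifiability, $\psi$ is a continuous function of $P=P_\theta$. Hence each $G_u$ is continuous in $(s,P)$. At any $\theta_1$, some $u$ has $G_u(\psi_1,\theta_1)>0$, and (23) gives A2.

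By compactness there are $u_1,\dots,u_m$ such that $\sum_iG_{u_i}(s,P)^2$ is bounded away from zero when $|s-\psi|$ is small. Since the parameter interval is bounded, there is $c>0$ such that
$$\int_\psi^t(s-\psi)\sum_iG_{u_i}(s,P)^2\,ds\ge2c\delta^2\quad\text{for all }\theta,t .$$
By the Stone–Weierstrass theorem, choose polynomials $g_i(s,P)$ with $|\sum_ig_iG_{u_i}-\sum_iG_{u_i}^2|\le2c$.

The function $\sum_ig_i(s,P)E_Pu_i(s)$ is a polynomial in $P$ with coefficients smooth in $s$. It therefore equals $E_Pf(s)$ for a smooth function $f(s)$ of some number $d_0$ of records. By (22), a primitive $S_1$ of $f$ satisfies (21). ∎

## B Proof of Theorem 3

Describe the dependence in each type by the log-linear interactions of $Y$ of order two and higher. In a saturated binary model, the map from the log-linear parameters to the univariate margins and these interactions is a bijection onto the product of their ranges (Barndorff-Nielsen, 1978, Chapter 8; Fitzmaurice and Laird, 1993). It is analytic with nonsingular Jacobian, so its inverse is analytic. Thus A1 holds for all three links, with $\lambda$ consisting of $\beta_0$, $\pi$ and the interactions.

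The law of $Y$ given $x$ is also an affine function of its margins and its product moments of order two and higher. With the margins fixed, those moments range over a nonempty open set.

### B.1 The logit link

*Conditions A2 and A3.* For a positive distribution $P$, let $\omega_{xj}(P)$ be the logit of $P(Y_j=1\mid X=x)$. Choose $(x,j)$ and $(x',j')$ with $\kappa=x_j-x'_{j'}\ne0$. Then $\beta_1=(\omega_{xj}-\omega_{x'j'})/\kappa$ is a smooth function of $P$, which gives A2.

For two records, let $\mathcal A=\{X=x,\ X'=x',\ Y_j+Y'_{j'}=1\}$. Given $\mathcal A$, the variable $Y_j$ is Bernoulli with log odds $\kappa\beta_1$. Let $S$ be this conditional log likelihood on $\mathcal A$, and zero elsewhere. It is exact, and
$$\sigma(\theta,t)=P_\theta(\mathcal A)\,[1-\cos\{\alpha(t)-\alpha(\beta_1)\}],\qquad\alpha(t)=\arctan e^{\kappa t/2}.$$
Here $P_\theta(\mathcal A)\ge p_\theta^2$. A segment of length $\delta$ that meets $K$ contains a segment of length $\min(\delta,1)$ within distance one of $K$. On that set $|\alpha'|$ is bounded below. Since $\alpha$ is monotone with values in $(0,\pi/2)$, A3 follows with $d_0=2$. Theorem 2 now gives $I_d>0$ for $d\ge2$.

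*The value of $I_\infty$.* The centred gradient of $\omega_{xj}$ is
$$\phi_{xj}=\frac{1\{X=x\}(Y_j-p_{xj})}{\pi(x)p_{xj}(1-p_{xj})}.$$
These functions are linearly independent. The level set $\mathcal P_t$ is the submanifold of the open simplex on which all the $\omega_{xj}-tx_j$ are equal. Hence the centred gradient of any polynomial vanishing on it is a contrast $\sum c_{xj}\phi_{xj}$ with $\sum c_{xj}=0$.

Conversely, for any two positions, the Mantel–Haenszel function
$$1\{X=x,X'=x'\}\big\{Y_j(1-Y'_{j'})e^{-tx_j}-(1-Y_j)Y'_{j'}e^{-tx'_{j'}}\big\}$$
has expectation
$$\pi(x)\pi(x')(1-p_{xj})(1-p_{x'j'})\big(e^{\omega_{xj}-tx_j}-e^{\omega_{x'j'}-tx'_{j'}}\big).$$
So it lies in $U_2(t)$ for every $t$, and its gradient on $\mathcal P_t$ is a positive multiple of $\phi_{xj}-\phi_{x'j'}$. Thus $\mathcal N(\theta)$ is exactly the space of contrasts.

Since $E_\theta(\phi_{xj}\zeta_1)=x_j$, the number $1/I_\infty$ is the least variance of $\sum c_{xj}\phi_{xj}$ subject to $\sum c_{xj}=0$ and $\sum c_{xj}x_j=1$. The generalized least squares formula gives (8), which is continuous in $\beta_1$. The influence function of the working independence estimator satisfies the same two constraints, so its information is at most (8).

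*The value of $I_1$.* Let $t\ne0$, and let a function $u$ of one record be unbiased at $t$. Varying $\pi$ shows that $u$ has mean zero within each type. Varying the higher moments shows that, within a type, $u=c_0+\sum_jc_jY_j$.

The functions $1$, $F(\beta_0)$, $F(\beta_0+t)$ and $F(\beta_0+2t)$ of $\beta_0$ are linearly independent, because the last three have distinct poles as functions of $e^{\beta_0}$. Therefore $c_0=0$, and the $c_j$ sum to zero within each genotype. It follows that $u$ has mean zero on the whole model. Lemma 2(c) gives $I_1=0$, and Theorem 1(a) gives flatness.

*Strict inequality.* Suppose that $I_d=I_\infty$ for a finite $d$ at some $\beta_1\ne0$. Then equality holds in (12) for an optimal $u$, so $u=d^{-1}\sum_ig_u(Z_i)$. Hence $g_u$ is unbiased at $\beta_1$. By the preceding paragraph $E_\theta(g_u\zeta_1)=0$, which contradicts $I_\infty>0$.

### B.2 The probit and complementary log-log links

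We first show that, for all but countably many $t$, the three functions $F(a)$, $F(a+t)$ and $F(a+2t)$ of $a$ are algebraically independent.

For the complementary log-log link, a monomial in the three functions $1-F$ equals
$$\exp\{-e^a(m_0+m_1e^t+m_2e^{2t})\}.$$
If $e^t$ is transcendental, distinct monomials have distinct exponents, so they are linearly independent.

For the probit link, take $t>0$. The case $t<0$ follows by reversing the order of the three functions. As $a\to-\infty$, with $\varphi$ the standard normal density,
$$\Phi(a)=\varphi(a)|a|^{-1}\{1-a^{-2}+O(a^{-4})\}.$$
A monomial with exponents $(m_0,m_1,m_2)$ therefore has exact order $\{\varphi(a)/|a|\}^me^{wt|a|}$, where $m=m_0+m_1+m_2$ and $w=m_1+2m_2$.

Given a nonzero polynomial, collect the monomials with smallest $m$ and, among these, largest $w$. Their exponents differ by multiples of $(1,-2,1)$. Their sum is therefore one of these monomials times $\Xi(\Omega(a))$, where $\Xi$ is a nonzero polynomial and
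$$\Omega(a)=\frac{\Phi(a)\Phi(a+2t)}{\Phi(a+t)^2}=e^{-t^2}\Big\{1+\frac{t^2}{a^2}+O(|a|^{-3})\Big\}.$$
It follows that $|\Xi(\Omega(a))|\ge c|a|^{-2\deg\Xi}$ for large $|a|$. Every other monomial is exponentially smaller than the collected ones. So the polynomial does not vanish identically in $a$, which proves independence.

Now fix such a $t$, and let $u\in U_d(t)$. The expectation of $u$ is a polynomial in three sets of variables: the three penetrances, the free coordinates of $\pi$, and the higher moments. For each $\beta_0$, it vanishes at the penetrances $F(\beta_0),F(\beta_0+t),F(\beta_0+2t)$ for an open set of values of the other variables.

Expand the polynomial in those other variables. Each coefficient is a polynomial in the penetrances that vanishes for every $\beta_0$, so it is zero by algebraic independence. Thus $u$ has mean zero on the whole model, and $I_d(t,\lambda)=0$. By continuity $I_d=0$ everywhere, and Theorem 1(a) completes the proof. ∎
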